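# The size of the efficient set in a biobjective location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiobnoxious facility is to be placed in a planar region so that a weighted sum of distances to $n$ demand points is small and the Euclidean distance to the nearest of $m$ residents is large. Blanquero and Carrizosa approximate this problem by a finite $\varepsilon$-dominating set whose size is bounded independently of $n$. We study the case $\varepsilon=0$, in which points must be replaced by connected sets of efficient points. For Euclidean service distances, $\lfloor (n-2)^2/8\rfloor$ such sets can be necessary with one resident, and $\Omega(n(m+n))$ with $m$ residents. For every fixed polygonal gauge, with a parallelogram as feasible region and $m\leqslant 2^n$, the worst-case number is $\Theta((m+n)\Pi(n))$, where $\Pi(n)$ is the largest number of pieces in the upper envelope of $n$ parabolic arcs. For such gauges, one resident can therefore split the efficient set into $\Omega(n^2\alpha(n))$ components, $\alpha$ being the inverse Ackermann function.

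**Key words:** Semi-obnoxious facility location; Efficient set; Lower bounds; Davenport–Schinzel sequences

## 1. Introduction

A site $x$ for a semiobnoxious facility, chosen in a compact region $S$ of the plane, is judged by two criteria: the cost $T_1(x)$ of serving $n$ demand points, and the distance $T_2(x)$ to the nearest of $m$ residents. This leads to the problem

$$\min_{x\in S}\,(T_1(x),-T_2(x)). \tag{1.1}$$

Given $\varepsilon=(\varepsilon_1,\varepsilon_2)$, a set $S^*\subset S$ is *$\varepsilon$-dominating* if each $x\in S$ admits $x^*\in S^*$ with $T_1(x^*)\leqslant T_1(x)+\varepsilon_1$ and $T_2(x^*)\geqslant T_2(x)-\varepsilon_2$. Blanquero and Carrizosa (2002) build such a set for a wide class of convex costs by solving univariate d.c. problems. Their algorithm returns $O(m(1+\operatorname{diam}(S)/\varepsilon_2))$ points, whatever the number of demand points.

The natural improvement would be to remove the tolerance and return a short list of curves in place of the points. Polynomial algorithms for the exact efficient set are known for minimax costs, rectilinear minisum costs and partial covering criteria (Ohsawa, 2000; Ohsawa and Tamura, 2003; Ohsawa et al., 2006). The Euclidean minisum case has been treated numerically (Melachrinoudis and Xanthopulos, 2003; Ortigosa et al., 2015). We know of no earlier lower bound for the planar minisum model showing that the exact answer can be of larger order than the data.

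We prove two such bounds, allowing arbitrary positive weights.

- For the Euclidean minisum cost, which is the one in the example of Blanquero and Carrizosa, an exact answer can require quadratically many separate pieces even when $m=1$. We do not have a matching upper bound in this case.
- For the minisum cost under any fixed polygonal gauge, with $S$ a parallelogram and $m\leqslant 2^n$, we obtain matching bounds. Here the efficient points lie on $O(n(m+n))$ segments, whose images under $(T_1,T_2^2)$ are parabolic arcs or vertical segments. These arcs depend on only $O(m+n)$ parameters. Nevertheless, the efficient set can be as complicated, up to a constant factor, as the envelope of $n(m+n)$ *arbitrary* parabolic arcs.

The second construction makes many copies of one complicated envelope. Replication of this kind was used for Minkowski sums by Har-Peled et al. (1995). In our setting the copies have to come from a convex cost, and possibly from a single resident.

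## 2. The Model

Throughout,

$$T_1(x)=\sum_i w_i\,\gamma(x-a_i),\qquad T_2(x)=\min_j\|x-b_j\|_2, \tag{2.1}$$

where:

- the $a_i$ are at most $n$ demand points, with weights $w_i>0$;
- the $b_j$ are at most $m$ residents, and there is at least one;
- $\gamma$ is the Euclidean norm or a *polygonal gauge*, that is, the gauge of a bounded convex polygon with the origin in its interior;
- the feasible set $S$ is a parallelogram, given as part of the instance.

This is the model of Blanquero and Carrizosa with $h=\|\cdot\|_1$, $D_i(t)=w_it$ and regions reduced to points, so lower bounds for it hold for their model.

Let $E$ be the set of efficient (Pareto-optimal) points of (1.1). By compactness, a subset of $E$ is $(0,0)$-dominating if and only if it attains every efficient outcome. Let $\kappa$ be the least number of connected subsets of $E$ whose union is $(0,0)$-dominating. Then $E$ has at least $\kappa$ connected components. Since each outcome has to be attained only once, ties between sites do not inflate $\kappa$. We write $K_\gamma(n,m)$ for the supremum of $\kappa$ over all instances.

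THEOREM 2.1. *If $\gamma$ is the Euclidean norm, $n\geqslant5$ and $m\geqslant1$, then*

$$K_\gamma(n,m)\geqslant\max\left\{\left\lfloor\frac{(n-2)^2}{8}\right\rfloor,\ (n-2)\left\lfloor\frac{m-1}{2}\right\rfloor\right\}.$$

By an *arc* we mean a polynomial of degree at most two, restricted to a nondegenerate compact interval. Given $N$ arcs, list from left to right those that form their upper envelope on intervals of positive length. Ties between equal polynomials go to the lower index, and equal neighbours in the list are merged. Let $\Pi(N)$ be the largest possible length of this *envelope sequence*.

It is a Davenport–Schinzel sequence of order 4, that is, it has no equal neighbours and no subsequence $ababab$. If all domains coincide, its length is at most $2N-1$ (Sharir and Agarwal, 1995). By Wiernik and Sharir (1988) and Agarwal et al. (1989),

$$\Pi(N)=\Omega(N\alpha(N)),\qquad \Pi(N)=O(N2^{\alpha(N)}). \tag{2.2}$$

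THEOREM 2.2. *Fix a polygonal gauge $\gamma$. For all sufficiently large $n$ and all $m\geqslant1$,*

$$K_\gamma(n,m)=\Omega\big((m+n)\Pi(n)\big),\qquad K_\gamma(n,m)=O\big(\Pi(n(m+n))\big).$$

*If $m\leqslant2^n$, then $K_\gamma(n,m)=\Theta((m+n)\Pi(n))$. In particular, $K_\gamma(n,1)=\Theta(n\Pi(n))$.*

Both lower bounds count jumps of the efficient set. Let $T$ be one of $T_1,T_2$, and put $E_t=\{x\in E:T(x)=t\}$. An interval $[t,t']$ with $t<t'$ is a *break* if $E_t$ and $E_{t'}$ are non-empty and there is a set $U$, open in $S$, such that:

- $E_t\subset U$ and $E_{t'}\cap U=\emptyset$;
- no $x\in E$ with $t\leqslant T(x)\leqslant t'$ lies on the boundary of $U$ relative to $S$.

LEMMA 2.3. *If there are $k$ breaks for $T$ with disjoint interiors, then $\kappa\geqslant k+1$.*

*Proof.* For a break $[t,t']$, the sets

$$E\cap\big(\{T\leqslant t\}\cup(\{T\leqslant t'\}\cap\operatorname{cl}U)\big),\qquad E\cap\big(\{T\geqslant t'\}\cup(\{T\geqslant t\}\setminus U)\big)$$

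are closed in $E$, are disjoint, and cover $E$. So no connected subset of $E$ meets both $\{T\leqslant t\}$ and $\{T\geqslant t'\}$. A dominating subset of $E$ has a point at the left end of the first break and at the right end of every break. Any two of these $k+1$ points are separated by a break. □

## 3. The Euclidean construction

We first make several rays equally good at every level of $T_2$. Light demand points then select one ray after another, and each new point carries the selection through almost half a turn.

Identify the plane with $\mathbb C$ and take $S=[-1,1]^2$. Fix $q\geqslant1$, and put $Q=2q+1$ and $\zeta=\exp(2\pi\mathrm i/Q)$.

**Step 1.** *Produce $Q$ tied rays.*

LEMMA 3.1. *There is $r^*\in(0,1)$ with the following property. For every compact interval $I\subset(0,r^*)$ there are two instances, one with $Q$ demand points and one resident, the other with one demand point and $Q$ residents, whose cost $V$ satisfies:*

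*(i) the origin is the only minimizer of $V$;*

*(ii) for some continuous, strictly increasing function $\rho$ and all $r\in I$, the minimizers of $V$ on $\{x\in S:T_2(x)\geqslant\rho(r)\}$ are exactly the points $r\zeta^e$, $0\leqslant e<Q$.*

*Proof.* For the first instance, put the resident at the origin, and let $\rho(r)=r$ and $V(x)=\sum_{e}|x-\zeta^e|$. The function $V$ is strictly convex and invariant under multiplication by $\zeta$, which gives (i). It thus increases along rays from the origin, so the minimizers in (ii) lie on the circle $|x|=r$.

Write $(1-x)^{1/2}=\sum_\nu c_\nu x^\nu$, where $c_0=1$ and $-1<c_\nu<0$ for $\nu\geqslant1$. Multiplying by the conjugate series and summing over the rotations, we get

$$V(r\exp(\mathrm i\phi))=v_0(r)+\sum_{k\geqslant1}v_k(r)\cos kQ\phi,\qquad v_k(r)=2Q\sum_{\nu\geqslant0}c_\nu c_{\nu+kQ}\,r^{kQ+2\nu}\quad(k\geqslant1).$$

Since $1-\cos k\psi\leqslant k^2(1-\cos\psi)$,

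$$V(r\exp(\mathrm i\phi))-V(r)\geqslant\Big(-v_1(r)-\sum_{k\geqslant2}k^2|v_k(r)|\Big)(1-\cos Q\phi).$$

The first factor is $2Q|c_Q|r^Q(1+O(r^2))$, so it is positive for $r$ below some $r^*$. This proves (ii).

For the second instance, let $V(x)=|x|$ and $a=\frac13\min I$. Put the residents at the points $a\zeta^e\exp(\pi\mathrm i/Q)$, and let $\rho(r)=|r-a\exp(\pi\mathrm i/Q)|$. On the circle $|x|=r$ we have $T_2\leqslant\rho(r)$, with equality exactly at the points $r\zeta^e$. Moreover $\rho$ is convex, and $\rho(0)=a<2a\leqslant\rho(r)$ for $r\in I$. Hence $\rho(r')<\rho(r)$ whenever $0\leqslant r'<r$ and $r\in I$, and (ii) follows. □

**Step 2.** *Build a cost that prefers the rays in turn.*

LEMMA 3.2. *For every $H\geqslant1$ there are a Euclidean minisum cost $W$ with $H+1$ demand points and radii $0<r_0<\dots<r_{qH-1}<r^*$ such that $W(r_j\zeta^j)<W(r_j\zeta^e)$ whenever $\zeta^e\neq\zeta^j$.*

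*Proof.* Put $u_k=\zeta^{qk}\exp(-\pi\mathrm i/Q)$ and, for large $\Lambda$,

$$W(x)=\sum_{\nu=0}^{H}\Lambda^{-\nu}\,|x-\Lambda^{2\nu}u_\nu|.$$

Let $0\leqslant j<qH$ and $k=\lfloor j/q\rfloor$. The angle from $u_k$ to $u_{k+1}$ is less than $\pi$ and has $\zeta^j$ in its interior. So there is $\sigma_j>0$ for which $u_k+\sigma_ju_{k+1}$ is a positive multiple of $\zeta^j$. For fixed $k$, the number $\sigma_j$ increases with $j$. Hence the radii $r_j=\sigma_j\Lambda^{2k+1}$ increase with $j$ when $\Lambda$ is large.

For $|\omega|=1$, the $\nu$-th term of $W(r_j\omega)$ equals

$$\begin{aligned}
&\Lambda^{-\nu}r_j-\Lambda^{\nu}\langle u_\nu,\omega\rangle+O(\Lambda^{3\nu}/r_j)&&\text{if }\nu\leqslant k,\\
&\Lambda^{\nu}-\Lambda^{-\nu}r_j\langle u_\nu,\omega\rangle+O(\Lambda^{-3\nu}r_j^2)&&\text{if }\nu>k.
\end{aligned}$$

Therefore, up to a term independent of $\omega$,

$$W(r_j\omega)=-\Lambda^k\langle u_k+\sigma_ju_{k+1},\omega\rangle+O(\Lambda^{k-1}).$$

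This gives the strict inequalities for large $\Lambda$. They are preserved when the demand points and the radii are scaled by a common factor, which we choose so that $r_{qH-1}<r^*$. □

**Step 3.** *Add the two costs.*

*Proof of Theorem 2.1.* Take either instance of Lemma 3.1 with $I=[r_0,r_{qH-1}]$, and set $T_1=V+\delta W$ with $\delta>0$. Let $F_\delta(r)$ be the set of minimizers of $T_1$ on $\{x\in S:T_2(x)\geqslant\rho(r)\}$.

For small $\delta$, all these feasible points cost more than the origin, by (i) and (ii). A point of $F_\delta(r)$ with $T_2>\rho(r)$ would be a local, hence global, minimizer of $T_1$ on $S$, so there is no such point. Consequently

$$F_\delta(r)=\{x\in E:T_2(x)=\rho(r)\},\qquad r\in I.$$

Suppose that $\delta_\nu\to0$, that $r^{(\nu)}\to r$ in $I$, and that points $x_\nu\in F_{\delta_\nu}(r^{(\nu)})$ converge to $x$. For every $e$,

$$0\leqslant V(x_\nu)-V(r^{(\nu)}\zeta^e)\leqslant\delta_\nu\big(W(r^{(\nu)}\zeta^e)-W(x_\nu)\big).$$

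Thus $V(x)=V(r\zeta^e)$ and $W(x)\leqslant W(r\zeta^e)$. Also $T_2(x)\geqslant\rho(r)$. By (ii), $x$ is one of the points $r\zeta^e$, and it minimizes $W$ among them.

Let $U_j$ be the part of $S$ in the open sector of angle $2\pi/Q$ bisected by $\zeta^j$. By compactness, for small $\delta$ no set $F_\delta(r)$ with $r\in I$ meets the boundary of a sector, and $F_\delta(r_j)\subset U_j$ for all $j$. Each interval $[\rho(r_j),\rho(r_{j+1})]$ is then a break for $T_2$, so $\kappa\geqslant qH$.

The first instance has one resident and $2q+H+2$ demand points. Take $H=n-2-2q$, with $q$ an integer nearest to $(n-2)/4$; then $qH=\lfloor(n-2)^2/8\rfloor$. The second has $2q+1$ residents and $H+2$ demand points. For $m\geqslant3$, take $q=\lfloor(m-1)/2\rfloor$ and $H=n-2$. □

## 4. The polygonal construction

We begin with the upper bound. It follows the usual approach of reducing the problem to a network of candidate segments (cf. Ohsawa, 2000; Ohsawa and Tamura, 2003).

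PROPOSITION 4.1. *For a fixed polygonal gauge, $\kappa\leqslant2\Pi(N)+1$ for some $N=O(n(m+n))$.*

*Proof.* Through each demand point draw the lines in the directions of the vertices of the unit ball. Together with the Voronoi diagram of the residents, they divide $S$ into convex cells with $O(n(m+n))$ edges and vertices. On each cell, $T_1$ is affine and $T_2^2$ is a strictly convex quadratic. An interior point of a cell can be improved by moving along a line on which $T_1$ is constant. Hence $E$ lies on the edges.

Each edge on which $T_1$ is not constant gives an arc, namely $T_2^2$ as a function of $T_1$. For each vertex $x$, add the constant arc $T_2(x)^2$ on $[T_1(x),1+\max_ST_1]$. The upper envelope of these $N$ arcs is

$$\Phi(t)=\max\{T_2(x)^2:x\in S,\ T_1(x)\leqslant t\}.$$

Indeed, the maximum is attained on an edge. By convexity along that edge, it is attained at a vertex or at the point where the edge crosses the level $T_1=t$.

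At most $\Pi(N)+1$ points cut the domain into open intervals on each of which $\Phi$ is a single arc. Where this arc is constant there is no efficient outcome. Where it comes from an edge, $\Phi$ is non-decreasing and strictly convex, hence strictly increasing, and the corresponding open segment is efficient. Each cutting point requires at most one further efficient point. □

For the lower bound, we store short copies of the arcs of an extremal family at different heights in the graph of the cost. The efficient points are then confined near parallel lines, along which this graph appears with integer shifts. The shifts bring the arcs together again at many cost levels.

**Step 1.** *Reduce to a small family with integer leading coefficients.*

We use two published results.

- A Davenport–Schinzel sequence of order 4 on $N$ symbols that consists of $k$ blocks, each of distinct symbols, has length $O(k(\log^*k)^2+N)$ (Nivasch, 2010, Lemma 2.3).
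- A feasible system of strict polynomial inequalities in $k$ real variables, of bounded degree and with bounded integer coefficients, has a rational solution of bit length $2^{O(k)}$ (Basu et al., 1996, Theorem 4.1.2).

The next lemma follows from the first of these by the standard division into slabs.

LEMMA 4.2. *If $N\geqslant b\geqslant\max\{1,(\log^*N)^2\}$, then $\Pi(N)/N=O(\Pi(b)/b)$.*

*Proof.* Divide the range of the $N$ arcs into $k\leqslant3N/b$ intervals, or slabs, each with fewer than $b$ endpoints in its interior, counted with multiplicity. The *long part* of an arc is its restriction to the union of the slabs contained in its domain.

Suppose that $d_\nu$ distinct arcs appear in slab $\nu$ on the envelope of the long parts. Keep only the first appearance of each arc in each slab. After deleting at most $k$ further terms, we have a Davenport–Schinzel sequence of order 4 with at most $k$ blocks. Thus $\sum d_\nu=O(k(\log^*k)^2+N+k)=O(N)$.

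In slab $\nu$, the envelope of the long parts has at most $2d_\nu$ pieces. Fewer than $b$ other arcs enter the slab, and their envelope has at most $\Pi(b)$ pieces. Merging the two envelopes gives $O(d_\nu+\Pi(b))$ pieces. Summing over the slabs and using $\Pi(b)\geqslant b$ proves the claim. □

LEMMA 4.3. *There is an absolute constant $C$ with the following property. For every $s$, with $k=\Pi(s)$, there are arcs $P_j(z)=A_jz^2+B_jz+C_j$ on intervals $I_j$, $1\leqslant j\leqslant s$, points $z_1<\dots<z_k$, and indices $j_1,\dots,j_k$ such that:*

*(i) the $A_j$ are distinct integers between $0$ and $2^{2^{Cs^2}}$;*

*(ii) no $z_i$ is an endpoint of any $I_j$, and $j_i\neq j_{i+1}$;*

*(iii) $z_i\in I_{j_i}$, and $P_{j_i}(z_i)>P_j(z_i)$ for every $j\neq j_i$ with $z_i\in I_j$.*

*Proof.* Take an extremal family and a generic point $z_i$ in each piece of its envelope. Adding small constants that decrease with the index gives (ii) and (iii). A further small perturbation makes the $A_j$ distinct.

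Now record the order of the $A_j$, the order of the $z_i$, the order of the two endpoints of each $I_j$, the position of each $z_i$ relative to every endpoint, and the inequalities in (iii). These are strict inequalities of degree at most 3, with coefficients $\pm1$, in $5s+k=O(s^2)$ variables. They have a rational solution of bit length $2^{O(s^2)}$. Multiply all the polynomials by a positive common denominator of the $A_j$, and then subtract $(\min_jA_j)z^2$ from each. □

**Step 2.** *Store the arcs in a concave piecewise linear function.*

Fix the family of Lemma 4.3, positive integers $L$ and $M\geqslant\max_jA_j$, and a real $p>1$. Until the end of Step 4, $\theta>0$ tends to zero, and implied constants may depend on everything except $\theta$. Put

$$\tau=\theta^3,\qquad\beta=\frac{p-1}{2p},\qquad\varphi(v)=(1+\tau v)^{1/p}.$$

The numbers $v_{jl}=-A_j-l/L$, for $1\leqslant j\leqslant s$ and $0\leqslant l<L$, are distinct. Call $J_{jl}=v_{jl}+\theta I_j$ a *short interval*, and let $J$ be the union of these. The rest of $[-2M-2,2M+2]$ consists of *long intervals*. Define

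$$Y(v_{jl}+\theta z)=\varphi(v_{jl})+\varphi'(v_{jl})\big(\theta z+\beta\theta^8(B_jz+C_j)\big),\qquad z\in I_j.$$

Let $Y=\varphi$ at $\pm(2M+2)$, and interpolate linearly on the long intervals. Then $Y$ has $2sL$ breakpoints. Finally, set

$$\Psi(v)=\frac{Y(v)^p-1-\tau v}{\beta\tau^2}.$$

LEMMA 4.4. *For small $\theta$, the function $Y$ is concave and strictly increasing, and:*

*(i) $\Psi(v_{jl}+\theta z)=\theta^2(1+\tau l/L)z^2+\theta^5P_j(z)+O(\theta^6)$ for $z\in I_j$;*

*(ii) $\Psi'=O(\theta)$ on short intervals, and $\Psi'=O(1)$ on long ones;*

*(iii) $\Psi(v)\leqslant O(\theta^2)-c\operatorname{dist}(v,J)$ for $|v|\leqslant2M+1$, where $c>0$ is independent of $\theta$.*

*Proof.* At the breakpoints, $Y-\varphi=O(\tau^2\theta^2)$. On an interval of either kind with midpoint $\bar v$, the slope of $Y$ is

$$\frac\tau p-\frac{2\beta}{p}\tau^2(\bar v+o(1)).$$

The midpoints have distinct limits, so the slopes are positive and decreasing.

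For (i), write $\omega=1+\tau v_{jl}$ and $y=\theta z+\beta\theta^8(B_jz+C_j)$. Then

$$Y^p=\omega\Big(1+\frac{\tau y}{p\omega}\Big)^p=\omega+\tau y+\frac{\beta\tau^2y^2}{\omega}+O(\tau^3\theta^3).$$

Hence $\Psi=\theta^2z^2/\omega+\theta^5(B_jz+C_j)+O(\theta^6)$. Substituting $1/\omega=1+\tau(A_j+l/L)+O(\tau^2)$ gives (i).

On each interval,

$$\Psi''=\frac{p(p-1)Y^{p-2}(Y')^2}{\beta\tau^2}=2+o(1), \tag{4.1}$$

and $\Psi=O(\theta^2)$ at both ends. Short intervals have length of order $\theta$ and long ones of order $1$, which gives (ii). On a long interval $[v',v'']$, (4.1) yields $\Psi(v)\leqslant O(\theta^2)-\frac12(v-v')(v''-v)$. Together with (i), this gives (iii). □

**Step 3.** *Place the demand points and the residents.*

LEMMA 4.5. *Let $\ell_1,\dots,\ell_k$ be non-zero linear forms, each vanishing at some vertex of the unit ball of $\gamma$. On $S$, any affine function plus a positive combination of functions $|\ell_i(x)-c_i|$ equals, up to an additive constant, a cost (2.1) with at most $k+2$ demand points.*

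*Proof.* Let $\ell_i$ vanish at the vertex $d$. Choose $a$ with $\ell_i(a)=c_i$, far away in the direction $-d$. On $S$, the function $\gamma(x-a)$ is the maximum of two distinct linear forms in $x-a$ that agree at $d$. So it is an affine function plus a positive multiple of $|\ell_i(x)-c_i|$.

A remote demand point in a suitable direction contributes an affine function on $S$, whose gradient is any prescribed vertex of the polar polygon. Every vector is a non-negative combination of two such vertices. Two more points therefore suffice to correct the affine part. □

PROPOSITION 4.6. *There are instances with*

*(a) one resident and at most $2M+2sL+1$ demand points, and*

*(b) $4M+2$ residents and at most $2sL+2$ demand points,*

*that have the following properties, for a suitable $p$ independent of $\theta$ and all small $\theta$. The set $S$ is parametrized homeomorphically by $(u,v)\in[0,2M]\times[-2M-2,2M+2]$. Up to a constant, $T_1=u+v$, and $T_2$ is strictly increasing in $v$. On each line $u+v=t$, maximizing $T_2$ is equivalent to maximizing a function*

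$$Z(u,v)=\chi(u)+\Psi(v)+O(\theta^6), \tag{4.2}$$

*where $\chi$ vanishes at the integers and $\chi(u)\leqslant-\frac14\operatorname{dist}(u,\mathbb Z)$.*

*Proof.* (a) Let $d_1,d_2$ be the Euclidean unit vectors pointing to two consecutive vertices of the unit ball. Put $g=\langle d_1,d_2\rangle\in(-1,1)$ and $p=2/(1+g)$. Let $X$ be the piecewise linear interpolant of $\varphi$ at $0,1,\dots,2M$. Place the resident at the origin, and let $S$ consist of the points

$$x=\xi d_1+\eta d_2,\qquad\xi=X(u),\quad\eta=Y(v).$$

The functions $X^{-1}$ and $Y^{-1}$ are convex and piecewise linear, with $2M-1$ and $2sL$ breakpoints. So Lemma 4.5 realizes the cost $X^{-1}(\xi)+Y^{-1}(\eta)=u+v$. Since $\xi,\eta=1+O(\tau)$, the function $T_2^2=\xi^2+\eta^2+2g\xi\eta$ is strictly increasing in $v$.

Write $\xi=\sigma+\delta$ and $\eta=\sigma-\delta$. The choice of $p$ gives $T_2^2=(2+2g)(\sigma^2+(p-1)\delta^2)$. Therefore

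$$2\Big(\frac{T_2^2}{2+2g}\Big)^{p/2}=2\sigma^p+p(p-1)\sigma^{p-2}\delta^2+O(\delta^4)=\xi^p+\eta^p+O(\tau^4).$$

Subtract $2+\tau(u+v)$ from the left side and divide by $\beta\tau^2$ to define $Z$. Then (4.2) holds with

$$\chi(u)=\frac{X(u)^p-1-\tau u}{\beta\tau^2}.$$

This function vanishes at the integers. Between them, $\chi''=2+o(1)$ as in (4.1), which gives the required bound.

(b) Keep $d_1$, let $d_2$ now be a unit vector orthogonal to it, and take $p=2$. Let $S$ consist of the points $3u\,d_1+Y(v)d_2$. Lemma 4.5 again realizes the cost $u+v$. Place the residents at $(3e\pm\varphi(e))d_1$, for $e=0,\dots,2M$.

Then $T_2^2=D(u)^2+Y(v)^2$, where $D(u)$ is the distance from $3ud_1$ to the nearest resident. So (4.2) holds without error term for

$$Z=\frac{T_2^2-2-\tau(u+v)}{\beta\tau^2},\qquad\chi(u)=\frac{D(u)^2-1-\tau u}{\beta\tau^2}.$$

If $3|u-e|\leqslant\varphi(e)$, then $D(u)=\varphi(e)-3|u-e|$. Hence $D(u)^2\leqslant1+\tau e-3|u-e|$, with equality at $u=e$. Elsewhere $D(u)\leqslant\frac12$. The properties of $\chi$ follow. □

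**Step 4.** *Count the breaks.*

PROPOSITION 4.7. *For small $\theta$, both instances satisfy $\kappa>(M+1)L(\Pi(s)-1)$.*

*Proof.* Fix integers $0\leqslant h\leqslant M$ and $0\leqslant l<L$, and consider the levels

$$u+v=t=h-l/L+\theta z,\qquad z_1\leqslant z\leqslant z_k.$$

For every $u\in[0,2M]$ we have $|t-u|\leqslant2M+1$. A point of lower cost can thus be moved to level $t$ by increasing $v$, which increases $T_2$. So the efficient points at level $t$ are exactly the maximizers of $Z(u,t-u)$ over $u\in[0,2M]$.

At the integer $u=h+A_j$ we have $t-u=v_{jl}+\theta z$. Lemma 4.4(i) and (ii) then give $Z\geqslant-O(\theta)$. At any $u\in\mathbb Z+\frac12$ we have $Z\leqslant-\frac18+O(\theta^2)$. Hence no efficient point at these levels has $u\in\mathbb Z+\frac12$.

Now let $z=z_i$, and let $u$ be a maximizer. Comparison with $h+A_{j_i}$ gives

$$Z(u,t-u)\geqslant\theta^2(1+\tau l/L)z_i^2+\theta^5P_{j_i}(z_i)-O(\theta^6). \tag{4.3}$$

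By (4.2) and Lemma 4.4(iii), $u$ lies within $O(\theta^2)$ of an integer $e$, and $t-u$ lies within $O(\theta^2)$ of some $J_{jl'}$. Therefore

$$h+A_j-e+(l'-l)/L=O(\theta).$$

The left side is a multiple of $1/L$, so it vanishes. This forces $l'=l$ and $e=h+A_j$.

It follows that $z_i$ is within $O(\theta)$ of $I_j$. As $z_i$ is not an endpoint, it is interior to $I_j$, and both $t-e$ and $t-u$ belong to $J_{jl}$. By Lemma 4.4(ii),

$$\chi(u)+\Psi(t-u)\leqslant\Psi(t-e)-\big(\tfrac14-O(\theta)\big)|u-e|\leqslant\Psi(t-e).$$

Combining this with (4.2), (4.3) and Lemma 4.4(i), we get $P_j(z_i)\geqslant P_{j_i}(z_i)-O(\theta)$. By Lemma 4.3(iii), $j=j_i$.

So all efficient points at the level given by $z_i$ lie in the strip $|u-h-A_{j_i}|<\frac12$. The strips for $z_i$ and $z_{i+1}$ are disjoint, because $A_{j_i}\neq A_{j_{i+1}}$. Their boundaries contain no efficient point at the levels in between. This gives $\Pi(s)-1$ breaks for $T_1$.

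Finally, the $(M+1)L$ numbers $h-l/L$ are distinct, so the corresponding ranges of levels are disjoint for small $\theta$. Lemma 2.3 applies. □

**Step 5.** *Choose the parameters.*

*Proof of Theorem 2.2.* Let $s$ be the largest integer with $2^{2^{Cs^2}}\leqslant\lfloor n/8\rfloor$. It has order $\sqrt{\log\log n}$, so $s\geqslant(\log^*n)^2$ for large $n$. Put

$$L=\lfloor n/(4s)\rfloor,\qquad M=\lfloor\max\{m,n\}/8\rfloor.$$

Use instance (a) if $m\leqslant n$, and instance (b) otherwise. In either case there are at most $n$ demand points and at most $m$ residents. Proposition 4.7, and Lemma 4.2 with $N=n$ and $b=s$, give

$$\kappa=\Omega\Big((m+n)\,n\,\frac{\Pi(s)}s\Big)=\Omega\big((m+n)\Pi(n)\big).$$

In Proposition 4.1 we may take $N$ to be a constant integer multiple of $n(m+n)$. Lemma 4.2 with $b=n(m+n)$ gives the general upper bound. If $m\leqslant2^n$, that lemma also applies with $b=n$, and it gives $\Pi(N)=O((m+n)\Pi(n))$. □

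REMARK 4.8. By (2.2), no algorithm that lists the pieces of an exact solution can run in time proportional to the size $O(n(m+n))$ of the subdivision in Proposition 4.1. The envelope of $N$ arcs can be computed with $O(N\alpha(N)\log N)$ real operations (Hershberger, 1989). For $m\leqslant2^n$, no such algorithm can improve on this bound by more than a factor of order $\log N$. After a linear change of variables, Theorem 2.2 also covers a rectilinear cost with a common elliptic distance to the residents (cf. Ohsawa and Tamura, 2003).

REMARK 4.9. Both lower bounds carry over to the cent-dian criterion $h=(1-\lambda)\|\cdot\|_1+\lambda\|\cdot\|_\infty$ with $\lambda<1$ and affine functions $D_i$. Adding a large constant to $D_1$ makes the first term the maximum throughout $S$. The cost is then a minisum cost plus a constant, and any positive weights can be obtained.

### 4.1. AN ILLUSTRATIVE EXAMPLE

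Quadratic growth with one resident can be checked by hand for the rectilinear norm. Put the resident at the origin, fix $k\geqslant9$, and let

$$x_e=\sqrt{k^2+ke},\qquad y_j=\sqrt{k^2+(k+1)j},\qquad0\leqslant e,j<k.$$

Let $f$ and $g$ be the piecewise linear interpolants of $x^2$ and $y^2$ at these nodes. On $S=[x_0,x_{k-1}]\times[y_0,y_{k-1}]$, Lemma 4.5 realizes $T_1=f(x)+g(y)$, up to a constant, with at most $n=2k-2$ demand points.

The difference $\Delta=T_1-T_2^2$ is non-negative and vanishes only at the grid points $(x_e,y_j)$. Their costs $2k^2+k(e+j)+j$ are distinct, so each is the only efficient point at its level. For $e\geqslant1$ and $j\leqslant k-2$, the points $(x_e,y_j)$ and $(x_{e-1},y_{j+1})$ have consecutive costs $t$ and $t+1$.

Every level $t+\lambda$, $0\leqslant\lambda\leqslant1$, contains a point of the line $x=x_e$ with

$$\Delta=\frac{\lambda(k+1-\lambda)}{(y_j+y_{j+1})^2}\leqslant\frac1{4k}<\frac1{32}.$$

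On the line $x=(x_{e-1}+x_e)/2$, by contrast,

$$\Delta\geqslant\frac{k^2}{4(x_{e-1}+x_e)^2}\geqslant\frac1{32}.$$

An efficient point minimizes $\Delta$ on its level, so $[t,t+1]$ is a break. Hence $\kappa\geqslant(k-1)^2+1=n^2/4+1$. For $k=9$, sixteen demand points and one resident give an efficient set with at least 65 connected components. □
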